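# ALL LIMIT POINTS OF TRUNCATED TRUST REGION ALGORITHMS FOR OPTIMIZATION WITH SIMPLE BOUNDS ARE CRITICAL UNDER POWELL'S GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould and Toint proved that their trust region algorithms for bound constrained minimization drive a criticality measure to zero along a subsequence when the Hessian approximations satisfy Powell's growth condition. We show that the same condition makes the measure tend to zero along the whole sequence, if each step is computed by a truncated search on the projected gradient path followed by truncated conjugate gradients. We assume a continuously differentiable objective with a compact level set, scaling matrices that are bounded and have bounded inverses, and inner tolerances that become small only when the criticality measure does. The exact generalized Cauchy point may be kept if the eigenvalues of the approximations are bounded below. If the objective is analytic and the relative tolerance is fixed or decreases slowly enough, the iterates of the truncated method converge to a single point, whatever the approximations are. An example shows that exact minimization of the model can produce a noncritical limit point under Powell's condition.

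**Key words.** trust regions, simple bounds, truncated conjugate gradients, unbounded Hessian approximations, global convergence

## 1. Introduction

Large problems with bounds on the variables are often solved by trust region methods whose step is built in two phases. A search is made along the projected gradient path, and conjugate gradients are then applied to the variables that remain free. When the Hessian of the model comes from a secant formula, one often knows only that its norm grows at most linearly with the iteration count. A convergence theory for these methods should therefore allow unbounded Hessian approximations.

Such a theory was given by Conn, Gould and Toint [3]. Let $b_k$ be one plus the largest norm of the scaled approximations up to iteration $k$, and let $h_k$ be the length of the projected gradient step at the iterate $x_k$. Their main theorem [3, Thm. 8] states that $\liminf h_k=0$ for a twice continuously differentiable objective with a compact level set, provided that

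$$\sum_{k=0}^\infty \frac1{b_k}=\infty. \tag{1}$$

This condition goes back to Powell [15] and cannot be relaxed as a condition on $\{b_k\}$. The conclusion, however, does not exclude noncritical limit points. To obtain $\lim h_k=0$, Theorem 11 of [3] assumes bounded scaling matrices and

$$\lim_{k\to\infty} b_k[f(x_k)-f(x_{k+1})]=0. \tag{2}$$

When $\{b_k\}$ is unbounded, (2) is an assumption on the speed of the very convergence that one wants to prove.

The theory under (1) has since been extended to convex constraints [21], [5] and to nonsmooth terms [2]. Complexity bounds for growing approximations are given in [7] and [11]. The recent study of radius updates in [17] obtains the limit for bounded approximations and the limit inferior for growing ones. Leconte and Orban [11] also give conditions for the stationarity of limit points, for an algorithm that caps the step at a fixed multiple of the length of a Cauchy step. We know of no result that gives the limit under (1) alone for the usual inner solvers, which impose no such cap.

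This paper proves such a result. It rests on the fact that a solver which stops once its residual is at most $\tau$ cannot travel far without lowering the model. For the truncated methods described below, in $n$ variables,

$$\text{decrease in the model}\ \ge\ \frac{\tau}{4\sqrt n}\times\text{scaled length of the step}, \tag{3}$$

for every symmetric model Hessian. Neither its norm, nor its conditioning, nor its inertia enters the estimate.

With bounded scaling and a mild condition on the tolerances, we deduce that (1) makes every limit point critical, and that $\lim h_k=0$ if the level set is compact (Theorem 8). The objective need only be continuously differentiable. The exact Cauchy point of [3] is also covered when the eigenvalues of the approximations are bounded below. The theorem does not apply to every step allowed in [3], and Example 9 shows that it cannot. For analytic objectives and suitable tolerances, (3) gives convergence of the iterates themselves (Theorem 11).

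Several ingredients are borrowed. The formula for the length of a conjugate direction is due to Hestenes and Stiefel [10], and the counting of unsuccessful iterations to Powell [15]. The passage from a limit inferior to a limit by summing step lengths goes back to Thomas [19]. The argument for analytic functions is that of Absil, Mahony and Andrews [1], who applied it to trust region methods under additional restrictions on the models and steps. Rebjock and Boumal [16] showed that truncated conjugate gradients can behave better than exact solvers near nonisolated minimizers. Their analysis is local and assumes a Polyak–Łojasiewicz condition.

Section 2 describes the algorithm and its steps, § 3 contains the convergence theory, and § 4 concludes.

## 2. An algorithm with truncated steps

We consider the problem

$$\min f(x)\quad\text{subject to}\quad l_i\le x_i\le u_i\qquad(i=1,\dots,n), \tag{4}$$

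where $l_i<u_i$ and infinite bounds are allowed. The norm is the Euclidean one, $P$ is the projection onto the feasible region, and $x_0$ is a feasible starting point. Let $\mathscr L$ be the set of feasible points with $f(x)\le f(x_0)$.

**(AS.1)** The set $\mathscr L$ is closed, and $f$ is continuously differentiable in an open set containing it.

We use the two continuous functions

$$h(x)=\|P[x-\nabla f(x)]-x\|,\qquad \pi(x)=\big(-\nabla f(x)^T(P[x-\nabla f(x)]-x)\big)^{1/2}.$$

Each vanishes exactly at the critical points of (4).

At iteration $k$ we have a feasible point $x_k$, its gradient $g_k$, a symmetric matrix $B_k$, a radius $\Delta_k>0$ and a scaling matrix $D_k$. The model is

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TB_ks .$$

**(AS.2)** The matrices $D_k$ are diagonal with positive entries, and $\|D_k\|\le\sigma$, $\|D_k^{-1}\|\le\sigma$ for some $\sigma\ge1$.

**(AS.3)** Condition (1) holds, where $b_k=1+\max_{i\le k}\|D_i^{-1}B_iD_i^{-1}\|$.

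We put

$$d_k(t)=P[x_k-tD_k^{-2}g_k]-x_k,\qquad h_k=\|d_k(1)\|,\qquad \pi_k=(-g_k^Td_k(1))^{1/2}.$$

The $i$th component of $d_k(t)$ has modulus $\min[t|[g_k]_i|/[D_k]_{ii}^2,\,a_i]$, where $a_i$ is the distance from $[x_k]_i$ to the bound towards which $-[g_k]_i$ points. Hence

$$\sigma^{-2}h(x_k)\le h_k\le\sigma^2h(x_k),\qquad \sigma^{-1}\pi(x_k)\le\pi_k\le\sigma\pi(x_k). \tag{5}$$

We assume that $h_k>0$ for all $k$, since otherwise a critical point has been found.

The outer iteration is that of [3]. Its constants satisfy $0<\mu<\eta<1$, $0<\gamma_0\le\gamma_1<1\le\gamma_2$, $0<\nu\le\beta_2$ and $\kappa>0$.

*Step 1.* Find $s_k$ such that $x_k+s_k$ is feasible and

$$\|D_ks_k\|\le\beta_2\Delta_k,\qquad \delta_k\overset{\rm def}{=}f(x_k)-m_k(x_k+s_k)\ge\kappa h_k\min\Big[\frac{h_k}{b_k},\Delta_k\Big]. \tag{6}$$

*Step 2.* Compute $\rho_k=[f(x_k)-f(x_k+s_k)]/\delta_k$.

*Step 3.* If $\rho_k>\mu$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. Choose

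$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k\ge\eta,\\ [\gamma_1\Delta_k,\Delta_k]&\text{if }\mu<\rho_k<\eta,\\ [\gamma_0\Delta_k,\gamma_1\Delta_k]&\text{if }\rho_k\le\mu.\end{cases}$$

*Step 4.* Choose $B_{k+1}$ and $D_{k+1}$, increase $k$ by one and return to Step 1.

In [3], $\delta_k$ must be at least a fixed fraction $\beta_1$ of the decrease at the generalized Cauchy point. We shall see that this implies the second part of (6).

We now describe how steps are computed. The change of variables $x\mapsto D_kx$ preserves the form of (4) and the value of $\pi_k$, and reduces $D_k$ to the identity. *When discussing a single iteration we use these variables and drop the index $k$.* Thus $d(t)=P[x-tg]-x$ and $\|B\|\le b$. We write

$$\bar h=\|d(1)\|=\|D_kd_k(1)\|\ge h_k/\sigma .$$

Let $-z(t)$ be the right derivative of $d(t)$. Its components are $z_i(t)=g_i$ for the variables not yet stopped by a bound, and zero for the others. The change in the model along the path, and its right derivative, are

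$$q(t)=g^Td(t)+\tfrac12d(t)^TBd(t),\qquad q'(t)=-\|z(t)\|^2-d(t)^TBz(t). \tag{7}$$

The *generalized Cauchy point* of [3] is $x+d(t^C)$, where $t^C$ is the first local minimizer of $q$ subject to $\|d(t)\|\le\nu\Delta$.

The inner iterations use a tolerance $\tau=\tau_k$ with $0<\tau_k\le\pi_k/4$. The *truncated Cauchy point* is $x+d(t^T)$, where

$$t^T=\min\{t\ge0:\ \|d(t)\|\ge\nu\Delta\ \text{ or }\ q'(t)\ge-\tau\|z(t)\|\}. \tag{8}$$

The search thus stops when the model falls by at most $\tau$ per unit length. The minimum exists by right continuity, because either $z(t)$ eventually vanishes or $\|d(t)\|\to\infty$. It is found in the same pass through the breakpoints that is used for $t^C$.

*Truncated conjugate gradients* start from a given point, fix the variables that are at their bounds, and work on the others. If $r_j$ is the gradient of the model in the free variables at the $j$th inner point, the directions are

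$$p_0=-r_0,\qquad p_j=-r_j+\frac{\|r_j\|^2}{\|r_{j-1}\|^2}\,p_{j-1}. \tag{9}$$

A move along $p_j$ is made only if $\|r_j\|>\tau$. It ends at the minimizer of the model on this ray or at the boundary of the feasible part of the trust region, whichever comes first. A run ends at such a boundary. It may be followed by finitely many further runs, with the newly active variables fixed, and the process may be abandoned after any move.

When there are no finite bounds, we also consider the *truncated Lanczos method* [8]. It starts from $V_0=\{0\}$, $v_0=0$, $\lambda_0=0$ and $r_0=g$. If $\|r_j\|>\tau$, it sets $V_{j+1}=V_j+\operatorname{span}\{r_j\}$ and computes a global minimizer $v_{j+1}$ of $g^Tv+\frac12v^TBv$ over $v\in V_{j+1}$, $\|v\|\le\nu\Delta$. With $\lambda_{j+1}$ the associated multiplier, it then sets $r_{j+1}=g+(B+\lambda_{j+1}I)v_{j+1}$. The step is the last $v_j$ computed.

We distinguish three types of step.

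**(S1)** The truncated Cauchy point is followed by truncated conjugate gradients in the ball of radius $\beta_2\Delta$ about $x$.

**(S2)** The same is done with the generalized Cauchy point. For this type we require the eigenvalues of $D_k^{-1}B_kD_k^{-1}$ to be at least $-\Lambda$, for a constant $\Lambda\ge0$ independent of $k$.

**(S3)** There are no finite bounds. Truncated conjugate gradients [18], [20] or the truncated Lanczos method are applied from $x$ in the ball of radius $\nu\Delta$, with at least one inner iteration.

Types (S2) and (S3) belong to the class of [3], and (S2) is the combination suggested there and tested in [4], where the $l_\infty$ norm is used. Types (S1) and (S3) place no restriction on $B_k$.

Finally, the tolerance may become small only when the criticality measure does.

**(AS.4)** For every $\varepsilon>0$, the tolerances $\tau_k$ at the iterations with $h_k\ge\varepsilon$ are bounded away from zero.

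Since $\pi_k\ge\bar h\ge h_k/\sigma$ (see Lemma 1), this allows a fixed relative tolerance, as well as the familiar choice $\tau=\min[0.1,\bar h^{1/2}]\,\bar h$.

## 3. Convergence analysis

The analysis has three parts. We first compare the decrease in the model with the length of the step. We then prove that limit points are critical, and finally study the convergence of the iterates.

### 3.1. The decrease in the model and the length of the step

Let $\ell(t)=-g^Td(t)$, so that $\ell(1)=\pi^2$ and the right derivative of $\ell$ is $\|z(t)\|^2$. Note that $\|z(t)\|$ is nonincreasing.

**LEMMA 1.** *We have $\pi\ge\bar h$, and $\ell(t)\ge\bar h\min[\bar h,\|d(t)\|]$ for all $t\ge0$.*

*Proof.* Since $|d_i(t)|=\min[t|g_i|,a_i]$, the quotient $\|d(t)\|/t$ is nonincreasing and

$$\ell(t)=\sum_i|g_i||d_i(t)|\ge\|d(t)\|^2/t\qquad(t>0).$$

For $t\ge1$ this gives $\ell(t)\ge\ell(1)\ge\bar h^2$. For $t<1$ it gives $\ell(t)\ge\bar h\|d(t)\|$. □

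The next lemma shows that truncating the search does not spoil the guaranteed decrease. Its first estimate has the order known for inexact searches [13], [5], whereas Lemma 5 of [3] has $\bar h^2$ in place of $\bar h$.

**LEMMA 2.** *The function $q$ is nonincreasing on $[0,t^C]$, and $t^T\le t^C$. Moreover,*

$$-q(t^T)\ge\tfrac12\bar h\min\Big[\frac{\bar h}{3b},\nu\Delta\Big]\qquad\text{and}\qquad -q(t^T)\ge\tau\|d(t^T)\|. \tag{10}$$

*Proof.* If $q(t_1)<q(t_2)$ for some $t_1<t_2\le t^C$, the minimum of $q$ on $[0,t_2]$ would be a local minimizer preceding $t^C$. This proves monotonicity. On $[0,t^T)$ we have $\|d\|<\nu\Delta$ and $q'<-\tau\|z\|\le0$, so $t^T\le t^C$. Integrating the last inequality gives

$$-q(t^T)\ge\tau\int_0^{t^T}\|z(t)\|\,dt\ge\tau\|d(t^T)\|.$$

Now let $\hat t$ be the first $t$ at which one of the following holds:

$$\text{(a) }\|d(t)\|\ge\nu\Delta,\qquad\text{(b) }\|z(t)\|\le2b\|d(t)\|,\qquad\text{(c) }\|z(t)\|\le2\tau .$$

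On $[0,\hat t)$, (7) gives $q'\le-\frac12\|z\|^2<-\tau\|z\|$. Hence $\hat t\le t^T$ and $-q(t^T)\ge\frac12\ell(\hat t)$.

It remains to show that $\ell(\hat t)\ge\bar h\min[\bar h/(3b),\nu\Delta]$. If $\hat t\ge1$, or in case (a), this follows from Lemma 1. Suppose that $\hat t<1$. In case (b),

$$\bar h\le\|d(\hat t)\|+\|z(\hat t)\|\le3b\|d(\hat t)\|,$$

and Lemma 1 applies again. In case (c),

$$\pi^2\le\ell(\hat t)+\|z(\hat t)\|^2\le\ell(\hat t)+\pi^2/4,$$

so that $\ell(\hat t)\ge\frac34\bar h^2$. □

The second estimate in (10) has no uniform counterpart at $t^C$. Take $x=0$, $g=(-1,-1)^T$, $\nu\Delta=1$, and a single bound, the upper bound $\varepsilon\in(0,\frac12)$ on the first variable. Let $B_{11}=B_{22}=0$ and $B_{12}=(1-\varepsilon)/\varepsilon$. Then $q$ decreases on $[0,\varepsilon]$ and equals $-\varepsilon-\varepsilon t$ afterwards. The generalized Cauchy step has length 1 and lowers the model by at most $2\varepsilon$, although $\bar h\ge1$. This behaviour requires large negative curvature.

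**LEMMA 3.** *If $B+\Lambda I$ is positive semidefinite, then*

$$-q(t^C)\ge\frac{\bar h}{2(n+1)}\min\Big[\|d(t^C)\|,\frac{\bar h}{1+n\Lambda}\Big]. \tag{11}$$

*Proof.* Let $R$ be the minimum in (11), and choose $t\le t^C$ with $\|d(t)\|=R$. Each breakpoint stops at least one variable. Hence $d=d(t)$ is the sum of $m\le n$ consecutive segments $e_1,\dots,e_m$ of the path. Corresponding components of these vectors never have opposite signs, so $\sum_j\|e_j\|^2\le R^2$.

On the $j$th segment the model is a quadratic $\varphi(\alpha)$, $0\le\alpha\le1$, and $\varphi'(1)\le0$ by Lemma 2. Therefore

$$\varphi(0)-\varphi(1)=-\varphi'(1)+\tfrac12e_j^TBe_j\ge\tfrac12e_j^TBe_j .$$

Summing gives $\sum_je_j^TBe_j\le-2q(t)$. By convexity of the quadratic form of $B+\Lambda I$,

$$d^TBd\le d^T(B+\Lambda I)d\le n\sum_je_j^T(B+\Lambda I)e_j\le-2nq(t)+n\Lambda R^2 .$$

Using Lemma 1 and $n\Lambda R\le\bar h$, we obtain

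$$\bar hR\le\ell(t)=-q(t)+\tfrac12d^TBd\le-(n+1)q(t)+\tfrac12\bar hR .$$

Since $q(t^C)\le q(t)$, this proves (11). □

We turn to the second phase of the step.

**LEMMA 4.** *For any symmetric $B$, truncated conjugate gradients lower the model by at least $\tau/(2\sqrt n)$ times the total length of their moves.*

*Proof.* Consider the move $\alpha p_j$ in some run. All earlier moves of this run were exact minimizations along directions of positive curvature. The usual conjugate gradient relations [10] therefore hold, and $r_0,\dots,r_j$ are mutually orthogonal. Their norms exceed $\tau$, so in particular $j+1\le n$. Dividing (9) by $\|r_j\|^2$ and summing gives

$$p_j=-\|r_j\|^2\sum_{i=0}^j\frac{r_i}{\|r_i\|^2}.$$

Hence

$$r_j^Tp_j=-\|r_j\|^2,\qquad \|p_j\|^2=\|r_j\|^4\sum_{i=0}^j\frac1{\|r_i\|^2}\le\frac{n\|r_j\|^4}{\tau^2}.$$

The move does not pass the minimizer on the ray, so $\alpha\,p_j^TBp_j\le\|r_j\|^2$ whatever the sign of the curvature. The model thus decreases by

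$$\alpha\|r_j\|^2-\tfrac12\alpha^2p_j^TBp_j\ge\tfrac12\alpha\|r_j\|^2\ge\frac{\tau}{2\sqrt n}\|\alpha p_j\|.$$

Summing over all moves completes the proof. □

**LEMMA 5.** *For any symmetric $B$, the truncated Lanczos step $s$ lowers the model by at least $\tau\|s\|/(4\sqrt n)$.*

*Proof.* Let $s=v_J$ and $R=\nu\Delta$, and let $\psi_j$ be the decrease in the model at $v_j$. By the optimality conditions for the trust region subproblem [5, Chap. 7], $r_j$ is orthogonal to $V_j$, the matrix $B+\lambda_jI$ is positive semidefinite on $V_j$, $\lambda_j\ge0$, and $\lambda_j(R-\|v_j\|)=0$. It follows that

$$-g^Tv_j=v_j^T(B+\lambda_jI)v_j\ge0,\qquad 2\psi_j=-g^Tv_j+\lambda_jR^2 .$$

The subspaces are nested, so $-g^Tv_j$ and $\lambda_jR^2$ both lie in $[0,2\psi_J]$ for $j\le J$. For $j<J$ we have $r_J^Tv_j=0$, and therefore

$$|r_j^Tv_J|=|r_j^Tv_J-r_J^Tv_j|=|g^Tv_J-g^Tv_j+(\lambda_j-\lambda_J)v_j^Tv_J|\le4\psi_J .$$

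The vectors $r_0,\dots,r_{J-1}$ form an orthogonal basis of $V_J$ and have norms exceeding $\tau$. Hence $\|v_J\|^2\le16n\psi_J^2/\tau^2$. □

We now return to the original variables.

**COROLLARY 6.** *Assume (AS.1) and (AS.2). Steps of types (S1)–(S3), and all steps allowed in [3], satisfy (6) for a constant $\kappa>0$. For steps of types (S1) and (S3),*

$$\delta_k\ge\frac{\tau_k}{4\sqrt n}\|D_ks_k\|. \tag{12}$$

*If (AS.4) holds and every step is of one of the types (S1)–(S3), then for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that*

$$f(x_k)-f(x_{k+1})\ge c_\varepsilon\min[\|x_{k+1}-x_k\|,1]\quad\text{whenever }h_k\ge\varepsilon. \tag{13}$$

*Proof.* In (S3) we have $\|r_0\|=\pi>\tau$, and the first inner iterate is the generalized Cauchy point. In all three types the later inner iterations do not raise the model. Lemma 2 therefore gives (6) with

$$\kappa=\frac{\beta_1}{2\sigma}\min\Big[\frac1{3\sigma},\nu\Big],$$

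where $\beta_1=1$ for (S1)–(S3). Inequality (12) follows by adding the second part of (10) to the estimate of Lemma 4, or directly from Lemma 4 or Lemma 5.

At an unsuccessful iteration (13) is trivial. At a successful one, $f(x_k)-f(x_{k+1})\ge\mu\delta_k$, and (12) and (AS.4) settle types (S1) and (S3). For (S2), let $\Sigma$ be the total length of the conjugate gradient moves. If $h_k\ge\varepsilon$, then Lemmas 3 and 4 and (AS.4) give a constant $c>0$, independent of $k$, such that

$$\delta_k\ge c\big(\min[\|d(t^C)\|,1]+\Sigma\big)\ge c\min[\|D_ks_k\|,1].$$

Since $\|D_ks_k\|\ge\|s_k\|/\sigma$, (13) follows. □

### 3.2. Global convergence to critical points

The growth condition is needed only to exclude convergence of the whole sequence to a noncritical point. The following lemma is a local form of the argument in [15] and [3].

**LEMMA 7.** *Assume (AS.1), (AS.2) and (6). If $\{x_k\}$ converges to a noncritical point $x_*$, then $\sum_k1/b_k<\infty$.*

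*Proof.* By (5), there is $\varepsilon>0$ with $h_k\ge\varepsilon$ for all $k$. Choose $R>0$ so that, on the ball of radius $2R$ about $x_*$, any two values of $\nabla f$ differ by at most $(1-\eta)\kappa\varepsilon/(2\sigma\beta_2)$. Choose $k_0$ so that $\|x_k-x_*\|\le R$ for $k\ge k_0$, and let

$$c_1=\min\Big[\varepsilon,\ \frac R{\sigma\beta_2},\ \frac{(1-\eta)\kappa\varepsilon}{\beta_2^2}\Big].$$

If $k\ge k_0$ and $b_k\Delta_k\le c_1$, then $\|s_k\|\le\sigma\beta_2\Delta_k\le R$ and $\delta_k\ge\kappa\varepsilon\Delta_k$. Hence

$$|f(x_k+s_k)-m_k(x_k+s_k)|\le\tfrac12(1-\eta)\kappa\varepsilon\Delta_k+\tfrac12\beta_2^2b_k\Delta_k^2\le(1-\eta)\delta_k ,$$

so that $\rho_k\ge\eta$ and $\Delta_{k+1}\ge\Delta_k$. At every iteration $\Delta_{k+1}\ge\gamma_0\Delta_k$ and $b_{k+1}\ge b_k$. By induction,

$$b_k\Delta_k\ge c_2\overset{\rm def}{=}\min\big[\gamma_0c_1,\ \min_{i\le k_0}b_i\Delta_i\big]\quad\text{for all }k.$$

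Each successful iteration therefore lowers $f$ by at least $\mu\kappa\varepsilon c_2/b_k$. Thus the sum of $1/b_k$ over the successful iterations is finite.

Let $S(k)$ be the number of successful iterations with index less than $k$, and choose a positive integer $p$ with $\gamma_2\gamma_1^{p-1}<1$. If $k>pS(k)$, then

$$c_2/b_k\le\Delta_k\le\gamma_2^{S(k)}\gamma_1^{k-S(k)}\Delta_0\le(\gamma_2\gamma_1^{p-1})^{k/p}\Delta_0 ,$$

and these terms have a finite sum. If $1\le k\le pS(k)$, the $\lceil k/p\rceil$th successful iteration has an index $i<k$, and $1/b_k\le1/b_i$. Each $i$ arises from at most $p$ values of $k$, so these terms also have a finite sum. □

We can now prove the main result.

**THEOREM 8.** *Assume (AS.1) and (AS.2). Assume also that (AS.4) holds and every step is of one of the types (S1)–(S3) or, more generally, that (6) and (13) hold.*

(i) *If $\{x_k\}$ has a noncritical limit point, then $\sum_k\|x_{k+1}-x_k\|<\infty$ and $\sum_k1/b_k<\infty$. Consequently, under (AS.3) every limit point is critical.*

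(ii) *If (AS.3) holds and $f$ is bounded below on $\mathscr L$, then $\liminf_{k\to\infty}h_k=0$.*

(iii) *If, in addition to the assumptions of (ii), $\nabla f$ is uniformly continuous on $\mathscr L$, then*

$$\lim_{k\to\infty}h_k=0. \tag{14}$$

*In particular, (14) holds under (AS.3) when $\mathscr L$ is compact.*

*Proof.* By Corollary 6, it suffices to argue from (6) and (13). In each of the three cases the nonincreasing sequence $\{f(x_k)\}$ is bounded below. Summing (13) and using (5), we see that $\min[\|x_{k+1}-x_k\|,1]$ is summable over the iterations with $h(x_k)\ge\varepsilon$. Only finitely many of these terms can equal 1, so

$$\sum_{k:\ h(x_k)\ge\varepsilon}\|x_{k+1}-x_k\|<\infty\qquad\text{for every }\varepsilon>0. \tag{15}$$

(i) Let $x_*$ be a noncritical limit point. Choose $\varepsilon,R>0$ such that $h(x)\ge\varepsilon$ for all $x\in\mathscr L$ within distance $2R$ of $x_*$. Choose $m$ such that $\|x_m-x_*\|\le R$ and the terms of (15) with $k\ge m$ sum to at most $R$.

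If $x_m,\dots,x_k$ all lie within $2R$ of $x_*$, the steps taken from them all appear in (15). Then $\|x_{k+1}-x_m\|\le R$, and $x_{k+1}$ also lies within $2R$ of $x_*$. By induction, every step with $k\ge m$ appears in (15). The sequence thus has finite length and converges to $x_*$, and Lemma 7 applies.

(ii) Otherwise $h(x_k)\ge\varepsilon$ for some $\varepsilon>0$ and all $k$. By (15) the iterates converge. Their limit lies in $\mathscr L$ and satisfies $h\ge\varepsilon$, which contradicts (i).

(iii) Suppose that $h(x_m)\ge2\varepsilon>0$ for infinitely many $m$. Since $P$ is nonexpansive, $h$ is uniformly continuous on $\mathscr L$. Choose $R>0$ such that its values at two points of $\mathscr L$ at distance at most $R$ differ by at most $\varepsilon$. Choose one of these indices $m$ for which the terms of (15) with $k\ge m$ sum to at most $R$. The induction used in (i) gives $\|x_k-x_m\|\le R$ and $h(x_k)\ge\varepsilon$ for all $k\ge m$, which contradicts (ii). Thus $h(x_k)\to0$, and (14) follows from (5). □

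Theorem 8 contains Theorem 11 of [3], because (2) implies (13). Indeed, at a successful iteration with $h_k\ge\varepsilon$,

$$b_k[f(x_k)-f(x_{k+1})]\ge\mu\kappa\varepsilon\min[\varepsilon,b_k\Delta_k].$$

Under (2), all but finitely many of these iterations therefore have $b_k\Delta_k<\varepsilon$, and hence $\delta_k\ge\kappa\varepsilon\Delta_k\ge\kappa\varepsilon\|s_k\|/(\sigma\beta_2)$. The remaining ones affect only the value of $c_\varepsilon$. Part (ii) also dispenses with the compactness and the second derivatives required in [3, Thm. 8], for the steps considered here.

The theorem applies to nonconvex problems with any update that satisfies $\|B_k\|=O(k)$. One example is the safeguarded symmetric rank one update of [4], used with (S1). Another is the BFGS update, started from a positive definite matrix and skipped unless the gradient change $y_k$ satisfies $0<\|y_k\|^2\le My_k^Ts_k$ for a fixed $M$. These matrices are positive definite and satisfy $\|B_{k+1}\|\le\|B_k\|+M$, so (S2) may be used as well.

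As in Powell's setting, (1) cannot be weakened. Let $\{b_k\}$ be nondecreasing, with $b_0\ge2$ and $\sum1/b_k<\infty$. Take $f(x)=-x$ on $[0,u]$, $x_0=0$, $D_k=1$ and $B_k=b_k-1$. Steps of types (S1) and (S2) then have length at most $1/(b_k-1)$. For large $u$, the iterates converge to a noncritical interior point.

Nor can (14) be obtained for all steps allowed in [3].

**EXAMPLE 9.** Let $f(y,v,w)=yv+w^2$ on $[-2,2]^3$ and $D_k=I$. Put $x_k=(0,v_k,w_k)$, where $v_k=1$ if $k\in\{1,16,16^2,\dots\}$ and $v_k=0$ otherwise, and

$$w_0=1,\qquad w_{k+1}=(1-\alpha_k)w_k,\qquad \alpha_k=\begin{cases}1/2&\text{if }v_k=1,\\ 1/(8k+8)&\text{if }v_k=0.\end{cases}$$

Then $g_k=(v_k,0,2w_k)^T$, and $s_k=x_{k+1}-x_k$ satisfies $g_k^Ts_k=-2\alpha_kw_k^2$. The matrix

$$B_k=\frac{g_kg_k^T}{2\alpha_kw_k^2}+I-\frac{s_ks_k^T}{\|s_k\|^2}$$

is positive definite, and $B_ks_k=-g_k$. Thus $s_k$ is the global minimizer of the model, $\delta_k=\alpha_kw_k^2$, and $\rho_k=2-\alpha_k>1$. Since $\|s_k\|<2$, this is a run of the algorithm of [3] with $\Delta_k=2/\nu$ for all $k$.

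The inequality $1-1/(8i)\ge(1-1/i)^{1/8}$ gives $\prod_{i=1}^k(1-1/(8i))\ge\frac78k^{-1/8}$. At most $1+\log_{16}k$ halvings occur before iteration $k\ge1$. Hence $w_k\ge\frac7{16}k^{-3/8}$, and

$$\|B_k\|\le1+\frac2{\alpha_k}+\frac{v_k}{2\alpha_kw_k^2}\le1+16(k+1)+6k^{3/4}.$$

So (1) holds. Nevertheless $w_k\to0$, the noncritical point $(0,1,0)$ is a limit point, and $h_k\ge1$ whenever $v_k=1$. □

If exact minimizers or other arbitrary steps satisfying (6) are wanted, Theorem 8 can be recovered by changing Step 2. Replace the denominator of $\rho_k$ by $\max[\delta_k,\tau_k\|D_ks_k\|]$, where $\tau_k\le\kappa h_k/\beta_2$ satisfies (AS.4). Then (13) holds by construction. The proof of Lemma 7 is unchanged, since the new denominator is never less than $\delta_k$ and equals it when $b_k\Delta_k\le h_k$. A related modification of the ratio is used by Hamad and Hinder [9].

### 3.3. Convergence of the iterates

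Estimate (12) also remains useful as the iterates approach a critical point, provided the tolerance does not decrease too quickly.

**(AS.5)** There are $c_3>0$ and $\omega\ge0$ such that $\tau_k\ge c_3\min[\pi_k,1]^{1+\omega}$ for all $k$.

This implies (AS.4). We shall use the Łojasiewicz inequality [12]: if $\phi$ is real analytic near a point $a$, there are $\vartheta\in(0,1)$ and $C>0$ such that

$$|\phi(y)-\phi(a)|^\vartheta\le C\|\nabla\phi(y)\|$$

for all $y$ near $a$. We first adapt it to the bounds.

**LEMMA 10.** *Let $f$ be real analytic near a feasible point $x_*$. There are $\vartheta\in[\frac12,1)$ and $C,R>0$ such that*

$$|f(x)-f(x_*)|^\vartheta\le C\min[\pi(x),1] \tag{16}$$

*for all feasible $x$ with $\|x-x_*\|\le2R$.*

*Proof.* If $x_*$ is not critical, $\pi$ is bounded away from zero near $x_*$ and the claim is clear. Suppose that $x_*$ is critical, so that $\pi(x)\to0$ as $x\to x_*$.

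For a feasible $x$ near $x_*$, let $g=\nabla f(x)$, and let $a_i$ again be the distance from $x_i$ to the bound towards which $-g_i$ points. Put $J=\{i:\ g_i\ne0,\ a_i\le|g_i|\}$. Let $y$ be obtained from $x$ by moving the variables in $J$ to these bounds. Since

$$\pi(x)^2=\sum_{i\in J}|g_i|a_i+\sum_{i\notin J}g_i^2,$$

we have

$$\|y-x\|\le\pi(x),\qquad |g^T(y-x)|\le\pi(x)^2,\qquad \sum_{i\notin J}g_i^2\le\pi(x)^2 .$$

In particular, $y\to x_*$ as $x\to x_*$. When $x$ is close enough to $x_*$, the bounds attained by the variables in $J$ must therefore be active at $x_*$. Thus $y$ lies in the affine subspace $A_J$ through $x_*$ on which these variables are fixed.

Let $L$ be a Lipschitz constant of $\nabla f$ near $x_*$. Then $|f(x)-f(y)|\le(1+L/2)\pi(x)^2$, and the gradient at $y$ of the restriction of $f$ to $A_J$ has norm at most $(1+L)\pi(x)$. Apply the Łojasiewicz inequality at $x_*$ to the finitely many restrictions, with a common exponent $\vartheta\in[\frac12,1)$ and a common constant. (If $A_J$ is a single point, then $y=x_*$.) We obtain

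$$|f(x)-f(x_*)|\le C'\big(\pi(x)^{1/\vartheta}+\pi(x)^2\big).$$

Since $1/\vartheta\le2$ and $\pi(x)\le1$ near $x_*$, this gives (16). □

**THEOREM 11.** *Assume (AS.1), (AS.2) and (AS.5), and let every step be of type (S1) or (S3). Let $x_*$ be a limit point near which $f$ is real analytic, and suppose that $(1+\omega)\vartheta<1$, where $\vartheta$ is the exponent in (16). Then, for any sequence of symmetric matrices $B_k$,*

$$\sum_{k=0}^\infty\|x_{k+1}-x_k\|<\infty\qquad\text{and}\qquad\lim_{k\to\infty}x_k=x_* .$$

*If (AS.3) also holds, then $x_*$ is critical.*

*Proof.* The sequence $F_k=f(x_k)-f(x_*)$ is nonincreasing and tends to zero. If some $F_k$ is zero, no later iteration is successful and the first assertion is clear. Suppose therefore that all $F_k$ are positive, and put $\zeta=(1+\omega)\vartheta<1$.

If $\|x_k-x_*\|\le2R$, then (AS.5), (5) and (16) give $\tau_k\ge c_4F_k^\zeta$ for a constant $c_4>0$. By (12) and the concavity of $F\mapsto F^{1-\zeta}$,

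$$\|x_{k+1}-x_k\|\le\frac{4\sigma\sqrt n}{\mu c_4}\,\frac{F_k-F_{k+1}}{F_k^\zeta}\le c_5\big(F_k^{1-\zeta}-F_{k+1}^{1-\zeta}\big), \tag{17}$$

where $c_5=4\sigma\sqrt n/(\mu c_4(1-\zeta))$. This also holds at unsuccessful iterations, where both sides vanish.

Choose $m$ with $\|x_m-x_*\|\le R$ and $c_5F_m^{1-\zeta}\le R$. Summing (17) shows inductively that all later iterates lie within $2R$ of $x_*$, and that the steps taken from them have total length at most $R$. The sequence therefore converges, necessarily to $x_*$. The last assertion follows from Lemma 7. □

The exponent $\vartheta$ need not be known. A fixed relative tolerance, $\tau_k=\xi\pi_k$ with $0<\xi\le\frac14$, satisfies (AS.5) with $\omega=0$. The choice

$$\tau_k=\frac{\pi_k}{4+|\log\pi_k|}$$

satisfies it for every $\omega>0$. Its relative tolerance tends to zero with $\pi_k$, as the theory of superlinearly convergent inexact Newton methods requires [6]. With either choice, Theorem 11 applies to every analytic objective with a compact level set.

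Finally, suppose in Theorem 11 that

$$\|B_k\|\le c\Big(1+\sum_{j<k}\|x_{j+1}-x_j\|\Big).$$

This is the bound introduced in [14]. It holds for the Powell symmetric Broyden formula, applied at successful iterations, when the Hessian is Lipschitz continuous on a convex set containing the iterates. The theorem then shows that the matrices remain bounded, and hence that the limit is critical.

## 4. Conclusions and perspectives

Truncation of the inner iteration is usually viewed as a way of saving work. The results above show that it also strengthens the convergence theory. With bounded scaling and tolerances satisfying (AS.4), Powell's condition makes every limit point of the truncated methods critical, and assumption (2) is no longer needed. Exact minimization of the model does not have this property, even for a quadratic objective and positive definite approximations of linear growth.

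Some limitations remain. The estimates are for exact arithmetic and depend on $n$, although in Lemmas 4 and 5 one may replace $n$ by a bound on the number of inner iterations in a run. For the exact generalized Cauchy point we have assumed a lower bound on the eigenvalues. The example following Lemma 2 shows that our length estimate needs such a bound, but we have not decided whether (14) does. We have also left aside the identification of active bounds and the second-order theory of [3].
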